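# Minimax Rates for Sparse Causal Discovery with k-Node Interventions under Intervention-Adjacency Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Intervention-adjacency (IA) faithfulness asks that each direct cause move the mean of its effect. It permits causal discovery when enough variables can be intervened on at once, but it has been open how to balance such interventions against conditional independence information. We determine the optimal balance for causal graphs with $n$ variables, in-degree at most $d$, and no hidden confounders. Variables are finite-valued, or bounded with Lipschitz conditional means. Each parent must move its child's mean in every context, and each mechanism has a noise floor $\eta\geq0$. Each sample may be drawn with up to $k$ variables set to chosen values. Writing $h=\lceil d/2\rceil$, the minimax number of samples needed to recover the graph with error probability $\delta\le 1/(2n)$ has order

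$$\Big(\frac nk+\min\Big\{\eta^{-h},\ \frac nk\,\eta^{-\max(h-k,0)}\Big\}\Big)\log\frac1\delta ,$$

with constants depending on $d$, the edge strength, and the alphabet size or Lipschitz constant. Thus $\lceil d/2\rceil$ targets are necessary and sufficient when no noise is guaranteed. We also determine the non-adaptive rate, which can be polynomially worse. For finite alphabets of size at least 17 and no noise floor, we show that $k$-node interventions identify exactly the $2k$-robust transitive closure in the worst case.

## 1. Introduction

**Interventions and Adjacency** A causal graph is usually learned in two steps: conditional independence (CI) tests find its adjacencies, and interventions orient them (Spirtes et al., 2000; Eberhardt et al., 2005). Standard finite-sample guarantees for the first step require strong faithfulness, which fails on a large part of the parameter space (Uhler et al., 2013).

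Mazaheri, Zhang and Uhler (2025; 2026) proposed finding adjacencies by intervention as well. Their IA faithfulness assumption only bounds the strength of each edge from below. Their $k$-RIC algorithm tests an edge by perturbing its tail while fixing a vertex cut that blocks every other path to its head. With $O(n^2)$ interventions on at most $k$ variables each, it recovers the *$k$-robust transitive closure* of the graph. They leave open how best to combine such experiments with CI tests.

**Motivation** Suppose that $A$ is copied to mediators $B_1,\dots,B_{d-1}$, all of which feed $Y$. To see whether $A$ also acts on $Y$ directly, we would like samples that agree on the mediators and differ in $A$. Fixing all $d$ variables provides them. It is cheaper to let two samples meet halfway, overriding half of the variables in one sample and the other half in the second.

Each override can come from an intervention or from noise. Noise may be rare, but it acts on the whole graph at once. An intervention is reliable, but acts only where it is placed. We show that this tradeoff determines the sample complexity.

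### 1.1. Contributions

Section 3 states IA faithfulness without linearity and defines the noise floor $\eta$. Our main result, Theorem 3.3, gives matching upper and lower bounds.

**Theorem 1.1** (informal)**.** *Consider causally sufficient, IA faithful systems of in-degree at most $d$, with finite alphabets or with bounded variables and Lipschitz means. Fix $d$, the edge strength, and the alphabet size or Lipschitz constant. Put $h=\lceil d/2\rceil$ and $t=\min(k,h)$. For error probability $\delta\le1/(2n)$, the minimax number of samples is $\log(1/\delta)$ times*

$$\Theta\Big(\tfrac nk+\min\big\{\eta^{-h},\ \tfrac nk\,\eta^{-(h-t)}\big\}\Big)$$

*for adaptive learners. For non-adaptive learners, the second factor $n/k$ becomes $(n/k)^t$.*

The lower bounds cover all learners, so no combination of CI tests and interventions does better. The upper bounds come from the two lemmas in Section 4.

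For finite alphabets, the same rates govern learning the $r$-robust transitive closure, with $h=\lceil r/2\rceil$. They come with a converse for every graph.

**Theorem 1.2** (informal)**.** *In the same model, take a fixed alphabet with at least 17 values and a small enough edge-strength threshold. When $\eta=0$, a property of the graph can be learned from $k$-node interventions if and only if it depends only on the $2k$-robust transitive closure. For fixed $n$, a budget of $O(\eta^{-m})$ samples raises $2k$ to exactly $2(k+m)$.*

Compared with $k$-RIC, we halve the cardinality and replace $O(n^2)$ interventions by $O((n/k)\log n)$ samples. In exchange, we bound the in-degree, choose the intervention values, and use joint samples rather than marginal changes.

## 2. Preliminaries

### 2.1. Notation

Let $\mathcal G$ be a directed acyclic graph (DAG) on $n$ vertices. Vertex $v$ carries a variable $X_v$ and has parents $\mathbf{PA}(v)$. Bold letters denote sets of vertices. Unless stated otherwise, constants in $O$, $\Omega$ and $\Theta$ depend only on the in-degree bound $d$ and the resolution $q$ defined in Section 3. We use $0^0=1$ and $1/0=\infty$.

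A *system* on $\mathcal G$ assigns each vertex a Markov kernel $p_v(\cdot\mid x_{\mathbf{PA}(v)})$ with mean $\mu_v(x_{\mathbf{PA}(v)})$. In a *run*, the learner assigns values to at most $k$ *targets*. The other variables are drawn from their kernels with fresh randomness, and the learner sees this one sample. A run without targets is observational.

An *adaptive* learner chooses each run, and when to stop, using the earlier samples. A *non-adaptive* learner fixes all runs in advance. Both may randomize, and both know the parameters of the model class. A learner must be correct with probability at least $1-\delta$ on every system in the class. Its cost is its worst-case expected number of runs.

### 2.2. Robust Transitive Closures

Paths are directed. A path *avoids* $\mathbf Z$ if none of its inner vertices lies in $\mathbf Z$.

**Definition 2.1.** The *$r$-robust transitive closure* $\mathrm{cl}_r(\mathcal G)$ (Mazaheri et al., 2025; 2026) contains $u\to v$ if, for every $\mathbf Z$ with $|\mathbf Z|<r$, some path from $u$ to $v$ avoids $\mathbf Z$. An edge $i\to j$ of $\mathcal G$ is *$r$-essential* if there is a set $\mathbf Z$ with $|\mathbf Z|<r$ that no other path from $i$ to $j$ avoids. The $r$-essential edges form $\mathrm{red}_r(\mathcal G)$.

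**Lemma 2.2.** *(a) If $|\mathbf Z|<r$, a longest path from $u$ to $v$ that avoids $\mathbf Z$ uses only $r$-essential edges. (b) $\mathrm{cl}_r(\mathcal G)$ and $\mathrm{red}_r(\mathcal G)$ determine each other.*

The proof is in Appendix A. If in-degrees are at most $d$, every edge $i\to j$ is $d$-essential, by taking $\mathbf Z=\mathbf{PA}(j)\setminus\{i\}$. Learning $\mathrm{cl}_d(\mathcal G)$ is then the same as learning $\mathcal G$.

## 3. Nonparametric IA Faithfulness

We treat two state spaces $\mathcal X$ together. Each carries the uniform distribution $\nu$ and is divided into $q$ *cells* of equal mass.

- **Discrete:** $\mathcal X=\{0,\frac1{q-1},\dots,1\}$ with $q\ge2$. The cells are single points.
- **Continuous:** $\mathcal X=[0,1]$, and every $\mu_v$ is $L$-Lipschitz in the maximum norm, where $L\ge1$. The cells are $q=\lceil 8L/\lambda\rceil$ equal intervals, where $\lambda\le1$ is the edge strength defined next.

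**Definition 3.1** ($\lambda$-strong IA faithfulness)**.** For every edge $i\to j$, every assignment $z$ to the other parents of $j$, and all $x,x'$ with $|x-x'|\ge1/4$,

$$|\mu_j(x,z)-\mu_j(x',z)|\ge\lambda .$$

For linear means this is a lower bound on the coefficients, as in Mazaheri et al. (2025). Effects along different paths may cancel.

**Definition 3.2** (noise floor)**.** A mechanism has noise floor $\eta$ if $p_v(\cdot\mid x)\ge\eta\,\nu$ for every $x$.

Equivalently, the variable is redrawn uniformly with probability $\eta$. The case $\eta=0$ imposes no restriction and allows deterministic mechanisms.

Let $\mathcal M$ be the class of $\lambda$-strong IA faithful systems on $n$ vertices with in-degree at most $d$ and noise floor $\eta$.

**Theorem 3.3.** *Let $n>d\ge r\ge1$, $1\le k\le n$, $0\le\eta\le\frac12$, $0<\lambda\le\frac1{100d}$ and $0<\delta\le\frac1{2n}$. In the continuous case, assume $r=d$. Put $h=\lceil r/2\rceil$ and $t=\min(k,h)$. The minimax cost of learning $\mathrm{cl}_r(\mathcal G)$ over $\mathcal M$ is*

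$$\Theta\Big(\Big[\frac nk+\min\Big\{\eta^{-h},\ \frac nk\,\eta^{-(h-t)}\Big\}\Big]\frac{\log(1/\delta)}{\lambda^2}\Big)\tag{1}$$

*for adaptive learners, and*

$$\Theta\Big(\Big[\frac nk+\min\Big\{\eta^{-h},\ \Big(\frac nk\Big)^{t}\eta^{-(h-t)}\Big\}\Big]\frac{\log(1/\delta)}{\lambda^2}\Big)\tag{2}$$

*for non-adaptive learners. An infinite value means that no correct learner exists.*

In the continuous case $q$ depends on $L/\lambda$. Sharpness in $\lambda$ is therefore asserted only for discrete variables.

**Theorem 3.4.** *Let the variables be discrete, with $q\ge17$, $0<\lambda\le\frac1{500dq}$, $\eta\le\frac12$ and $\delta\le\frac14$. Let $m\ge0$ be an integer. Let $\mathcal H$ be any DAG of in-degree at most $d$, and let $e$ be an edge that is not $2(k+m)$-essential. Then $\mathcal M$ contains systems on $\mathcal H-e$ and $\mathcal H$ that cost*

$$\Omega\big(\eta^{-(m+1)}\lambda^{-2}\log(1/\delta)\big)$$

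*to tell apart, with a constant depending on $n$ and $q$. When $\eta=0$, the two systems have the same law in every run.*

**Corollary 3.5.** *Fix $n,d,k,q,\lambda,\delta$ satisfying the conditions of both theorems. A function of the graph can be learned at $\eta=0$ if and only if it depends only on $\mathrm{cl}_{2k}(\mathcal G)$. It can be learned at cost $O(\eta^{-m})$ as $\eta\to0$ if and only if it depends only on $\mathrm{cl}_{2(k+m)}(\mathcal G)$.*

Appendix C proves the upper bounds, and Appendix D proves the rest.

## 4. Matched Pairs

Write $[x]$ for the cell of $x$. Two cells are *far* if all their points are at least $1/4$ apart. The first and last cells are far, and every cell $c$ is far from one of these two, which we call $\bar c$. Each $\mu_j$ varies by at most $\lambda/8$ on a product of cells.

A *configuration* assigns cells to a set of vertices. A *cell intervention* draws each target uniformly from a specified cell.

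**Definition 4.1.** A *matched pair* for $i$ over $\mathbf A$ consists of two configurations on $\{i\}\cup\mathbf A$ that agree on $\mathbf A$ and are far at $i$.

Our first lemma produces matched pairs using half of a cut at a time.

**Lemma 4.2.** *Fix a topological order, a vertex $i$, a set $\mathbf Z$ of later vertices, and a set $\mathbf W$ disjoint from $\mathbf Z\cup\{i\}$. Suppose that either $\mathbf W$ precedes $i$, or the variables are discrete and no path from $i$ to $\mathbf W$ avoids $\mathbf Z$. Suppose that the mechanisms on $\mathbf Z\cup\{i\}$ have noise floor $\eta$. Put $g=\lceil(|\mathbf Z|+1)/2\rceil$.*

*For every integer $t\ge0$, there are a matched pair $(\sigma,\sigma')$ for $i$ over $\mathbf Z\cup\mathbf W$ and two cell interventions, each on at most $t$ vertices of $\mathbf Z\cup\{i\}$, under which $\sigma$ and $\sigma'$ respectively have probability at least*

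$$q^{-|\mathbf Z|-|\mathbf W|-1}\,(\eta/q)^{\max(g-t,0)} .$$

Applying this to every ordered pair would cost $n^2$ experiments. Our second lemma shows that almost all of them are unnecessary.

The *random design* targets each vertex independently with probability $\rho=k/(2dn)$ and draws its value from $\nu$. The run is skipped if there are more than $k$ targets. A configuration *occurs for $j$* in a run if the run is executed, $j$ is not a target, and the sample lies in that configuration.

**Lemma 4.3.** *Fix a topological order, a vertex $j$, and a set $\mathbf Z$ of at most $d$ predecessors of $j$. All but at most $q^d$ of the vertices $i$ preceding $\mathbf Z\cup\{j\}$ have the following property. For every set $\mathbf W$ of at most $2d$ vertices before $i$, there is a matched pair for $i$ over $\mathbf Z\cup\mathbf W$ whose configurations each occur for $j$ with probability $\Omega(\rho)$ under the random design.*

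This lemma needs no noise floor. Both lemmas are proved in Appendix B.

### 4.1. Algorithm

The adaptive algorithm has three steps.

1. Sample from the random design and compute a topological order.
2. From the same samples, compute for each vertex a shortlist of bounded size containing its parents. This uses Lemma 4.3.
3. Collect matched pairs for the shortlisted edges, by observation or by intervention, whichever is cheaper. This uses Lemma 4.2. Then compare the child's mean across each pair.

The non-adaptive algorithm omits step 2. It collects its matched pairs by observation or from the random design. Both algorithms take time $n^{O(d)}$ times the number of runs.

## 5. The Optimal Balance

By (1), it is optimal up to constants to find an order by intervention and then only observe precisely when $\eta^{t}=\Omega(k/n)$. With less noise, it is better to aim the $k$ targets at individual edges. Noise must then supply only the remaining $h-t$ overrides, so each missing target costs a factor of $1/\eta$.

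The table gives the cost of recovering a graph of in-degree six, omitting the factor $\lambda^{-2}\log(1/\delta)$.

| Targets | Adaptive | Non-adaptive |
|---|---|---|
| $k=1$ | $n+\min\{\eta^{-3},\,n\eta^{-2}\}$ | $n+\min\{\eta^{-3},\,n\eta^{-2}\}$ |
| $k=2$ | $n+\min\{\eta^{-3},\,n\eta^{-1}\}$ | $n+\min\{\eta^{-3},\,n^2\eta^{-1}\}$ |
| $k\ge3$ | $n/k$ | $n/k+\min\{\eta^{-3},\,(n/k)^3\}$ |

## 6. Conclusion

For sparse IA faithful systems, additional targets have two uses. Up to half the in-degree, they replace rare noise events. Beyond that point, they let one sample test several parts of the graph.

The results assume causal sufficiency and edges that act in every context. The upper bounds also require freedom to choose intervention values, so they do not cover experiments restricted to a single knockout value. Our constants grow rapidly with $d$ and $q$. Their optimal form remains open, as do the rates under hidden confounding.

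## Related Works

**Learning Adjacency from Interventions** The closest work is Mazaheri et al. (2025; 2026). The later paper treats nonparametric systems through an oracle for marginal changes. Bello and Honorio (2018) give finite-sample guarantees for learning the transitive reduction from single-node interventions, and find the remaining edges using larger ones. Our scan through a topological order follows these works. Akutsu et al. (2003) study Boolean networks of bounded in-degree, with experiment counts of the form $n^{\Theta(d)}$. In linear models, single-node interventions already identify all direct effects (Hyttinen et al., 2012). Our impossibility results use nonlinear mechanisms.

**Counting Experiments and Samples** Eberhardt et al. (2005), Shanmugam et al. (2015), and Choo and Shiragur (2023) count experiments under faithfulness and with exact distributions. Acharya et al. (2018) learn interventional distributions on a known graph. Xu and Zhang (2026) give instance-dependent bounds in a parametric model. Intervening to reach values that are rarely observed is a central idea in causal bandits (Lattimore et al., 2016).

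**Techniques** Majority voting over disjoint paths, and the factor two it produces, come from fault-tolerant communication and coding (Dolev, 1982; Yeung and Cai, 2006). Checking each candidate parent set against all small extensions follows Bresler et al. (2008).

## A. Closures

*Proof of Lemma 2.2.* An edge that is not $r$-essential can be replaced by a longer path avoiding $\mathbf Z$. In a DAG the result is again a path, which proves (a). It follows that every graph between $\mathrm{red}_r(\mathcal G)$ and $\mathcal G$ has closure $\mathrm{cl}_r(\mathcal G)$.

Conversely, let $\mathcal K=\mathrm{cl}_r(\mathcal G)$ and $|\mathbf Z|<r$. Each edge of $\mathcal K$ can be replaced by a path of $\mathcal G$ avoiding $\mathbf Z$. So $\mathcal K$ has a path from $u$ to $v$ of length at least two avoiding $\mathbf Z$ exactly when $\mathcal G$ does. Hence an edge of $\mathcal G$ is essential in both graphs or in neither, and no edge of $\mathcal K\setminus\mathcal G$ is essential. Thus $\mathrm{red}_r(\mathcal K)=\mathrm{red}_r(\mathcal G)$. □

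## B. Matched Pairs

Realize the kernels as $X_v=f_v(X_{\mathbf{PA}(v)},U_v)$ with independent $U_v$. For each vertex $v$ and cell $c$, let $Y_{v,c}$ be an independent uniform draw from $c$.

*Proof of Lemma 4.2.* Split $\mathbf Z$ into $\mathbf Z_1$ and $\mathbf Z_2$ with $|\mathbf Z_1|\le g$ and $|\mathbf Z_2|+1\le g$. Build two samples $X,X'$ in topological order, using the same $U$. Each variable follows its mechanism, with the following exceptions:

$$X'_i=Y_{i,\overline{[X_i]}},\qquad X_v=Y_{v,[X'_v]}\ \ (v\in\mathbf Z_1),\qquad X'_v=Y_{v,[X_v]}\ \ (v\in\mathbf Z_2).$$

At each vertex at most one sample is overridden, so the construction is well defined.

The cells of $X$ and $X'$ agree on $\mathbf Z$ and are far at $i$. If $\mathbf W$ precedes $i$, then $X_{\mathbf W}=X'_{\mathbf W}$. In the discrete case, $X_{\mathbf Z}=X'_{\mathbf Z}$. Induction then gives equality at every other vertex that $i$ cannot reach while avoiding $\mathbf Z$, and hence on $\mathbf W$.

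Some configuration $\sigma$ of $X$ on $\{i\}\cup\mathbf Z\cup\mathbf W$ has probability at least $q^{-|\mathbf Z|-|\mathbf W|-1}$. It determines the configuration $\sigma'$ of $X'$. On this event, $X$ equals the outcome of the fixed cell intervention that sets $\mathbf Z_1$ according to $\sigma$. Likewise, $X'$ equals the outcome of setting $\mathbf Z_2\cup\{i\}$ according to $\sigma'$. This proves the claim for $t\ge g$.

If $t<g$, remove at most $g-t$ targets from each intervention. Since $p_v(\cdot\mid x)\ge(\eta/q)\,\nu(\cdot\mid c)$ for every cell $c$, each removal retains at least a fraction $\eta/q$ of the probability. □

We need one fact about the random design. For $1\le t\le\min(k,d)$ we have $k\le t(k-t+1)$. Markov's inequality therefore gives, for any fixed set of vertices,

$$\Pr(\text{the set contains at most }k-t\text{ targets})\ge1-\frac{n\rho}{k-t+1}\ge\frac12 .\tag{3}$$

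*Proof of Lemma 4.3.* Put $\ell=q^d+1$. Suppose that vertices $i_1<\dots<i_\ell$ all fail the property, with respective sets $\mathbf W_1,\dots,\mathbf W_\ell$. Let $\mathbf Q=\{i_1,\dots,i_\ell,j\}$.

Draw $U$, $Y$, and the part of the design outside $\mathbf Q$, which we call the background. By (3), with probability at least $1/2$ the background has at most $k-1$ targets. Let $X^0$ be the outcome under the background alone. Let $X^a$ be the outcome when $i_a$ is also set to $Y_{i_a,c_a}$, where $c_a=\overline{[X^0_{i_a}]}$.

There are at most $q^d$ configurations on $\mathbf Z$, so $[X^a_{\mathbf Z}]=[X^b_{\mathbf Z}]$ for some $a<b$. The sample $X^b$ agrees with $X^0$ up to and including $i_a$. The sample $X^a$ agrees with $X^0$ before $i_a$. Their configurations therefore form a matched pair $(\sigma,\sigma')$ for $i_a$ over $\mathbf Z\cup\mathbf W_a$.

The tuple $(a,b,c_a,c_b,\sigma,\sigma')$ has $O(1)$ possible values. Fix one that arises, together with a background of at most $k-1$ targets, with probability $\Omega(1)$.

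Independently of the background and $U$, the design has probability $\rho(1-\rho)^\ell/q=\Omega(\rho)$ of targeting only $i_b$ within $\mathbf Q$, with a value in $c_b$. That value is distributed as $Y_{i_b,c_b}$. So the fixed configuration of $X^b$ occurs for $j$ with probability $\Omega(\rho)$. The same holds for that of $X^a$. Taking the resulting constant in the statement of the lemma contradicts the failure of $i_a$. □

## C. Algorithm

Put $M=\lceil C\lambda^{-2}\log(n/\delta)\rceil$ for a large constant $C=C(d,q)$. Note that $\log(n/\delta)\le2\log(1/\delta)$. Both algorithms begin with $O(M/\rho)$ runs of the random design, called the *first batch*.

### C.1. Finding an Order

Take distinct vertices $v,u$, a set $\mathbf W$ of fewer than $d$ further vertices, and a configuration $w$ on $\mathbf W$. Consider executed runs that target $v$. Let $\Delta(v,u,\mathbf W,w)$ be the change in

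$$\mathbb E\big[X_u\,\mathbf 1\{[X_{\mathbf W}]=w\}\big]$$

between runs that put $v$ in the first cell and runs that put it in the last. The other targets and their values have the same law in both groups.

By (3), each group has probability at least $\rho/(2q)$. Chernoff and Hoeffding bounds show that, except with probability $\delta/3$, the first batch estimates every $\Delta$ within $\lambda q^{-d}/16$.

Let $\mathbf A$ be a set closed under taking parents. If $v\in\mathbf A$ has no child in $\mathbf A$, then $\Delta=0$ for all $u,\mathbf W$ inside $\mathbf A$.

Otherwise, let $u$ be its first child in $\mathbf A$ in some topological order, and put $\mathbf W=\mathbf{PA}(u)\setminus\{v\}$. No vertex of $\mathbf W$ descends from $v$, so runs that target $u$ contribute nothing to $\Delta$. By (3), $u$ is untargeted with conditional probability at least $1/4$. For each $w$, the difference in $\mu_u$ between the two groups has absolute value at least $\lambda$ and varies by at most $\lambda/4$. It therefore has constant sign. Hence $|\Delta|\ge\lambda q^{-d}/4$ for some $w$.

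Thresholding at $\lambda q^{-d}/8$ thus identifies the sinks of $\mathbf A$. Repeatedly removing a sink gives a topological order, which we now fix.

### C.2. Testing an Edge

Consider configurations on at most $3d+1$ vertices. Call one *frequent* for $j$ if it has occurred for $j$ at least $M$ times. Let $\hat\mu_j(\sigma)$ be the average of $X_j$ over its first $M$ occurrences. Except with probability $2\delta/3$, the following hold throughout.

- **(E1)** If a frequent $\sigma$ is defined on non-descendants of $j$ that include $\mathbf{PA}(j)$, then $\hat\mu_j(\sigma)$ is within $3\lambda/16$ of every value of $\mu_j$ on $\sigma$.
- **(E2)** In each batch of identically distributed runs, every configuration with at least $2M$ expected occurrences for $j$ becomes frequent.

For (E1), reveal the non-descendants of $j$ before $X_j$ in each run. The residuals $X_j-\mu_j(X_{\mathbf{PA}(j)})$ at successive occurrences are bounded martingale differences, even under adaptive sampling. Azuma's inequality bounds their average by $\lambda/16$, and $\mu_j$ varies by at most $\lambda/8$ on $\sigma$. Property (E2) is a Chernoff bound, conditional on earlier batches. A union bound covers the $n^{O(d)}$ configurations and the $O(n)$ batches used below.

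A matched pair is *frequent* if both configurations are. It is *active* if, in addition, their estimates differ by more than $\lambda/2$. By (E1) and IA faithfulness, for predecessors $i$ and $\mathbf A$ of $j$:

$$\text{if }\mathbf A\supseteq\mathbf{PA}(j)\setminus\{i\},\text{ a frequent pair for }i\text{ over }\mathbf A\text{ is active exactly when }i\to j.\tag{4}$$

Let $\mathbf Z$ and $\mathbf N$ be disjoint sets of predecessors of $j$ that exclude $i$, with $|\mathbf Z|\le d$. Relative to $(\mathbf Z,\mathbf N)$, we say:

- $i$ is *covered* if every $\mathbf W\subseteq\mathbf N$ of size at most $2d$ admits a frequent pair for $i$ over $\mathbf Z\cup\mathbf W$.
- $i$ is *confirmed* if, for every $\mathbf D\subseteq\mathbf N$ of size at most $d$, some $\mathbf D'\subseteq\mathbf N$ of size at most $d$ admits an active pair for $i$ over $\mathbf Z\cup\mathbf D\cup\mathbf D'$.

**Lemma C.1.** *Suppose $\mathbf{PA}(j)\setminus\{i\}\subseteq\mathbf Z\cup\mathbf N$. If $i$ is not a parent of $j$, it is not confirmed. If $i$ is a parent and is covered, it is confirmed.*

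*Proof.* Apply (4), using $\mathbf D=\mathbf{PA}(j)\cap\mathbf N$ for the first claim and $\mathbf D'=\mathbf{PA}(j)\cap\mathbf N$ for the second. □

### C.3. The Scan

Start with an empty graph $\mathcal R$. Visit each $j$ in increasing order, and its predecessors $i$ in decreasing order. Choose $(\mathbf Z,\mathbf N)$ as follows.

- **Parent rule ($r=d$).** Let $\mathbf Z$ be the current parents of $j$ in $\mathcal R$. Let $\mathbf N$ be the vertices before $i$.
- **Cut rule ($r<d$, discrete variables).** Let $\mathbf Z$ be a smallest set that no path of $\mathcal R$ from $i$ to $j$ avoids. Let $\mathbf N$ contain the predecessors of $j$ outside $\mathbf Z\cup\{i\}$ that $i$ cannot reach in $\mathcal R$ while avoiding $\mathbf Z$.

Add $i\to j$ to $\mathcal R$ if $|\mathbf Z|<r$ and $i$ is confirmed.

**Lemma C.2.** *Suppose that $\mathcal R$ consists of the $r$-essential edges among the pairs already visited. If $i\to j$ is $r$-essential, then $|\mathbf Z|<r$, Lemma 4.2 applies to every $\mathbf W\subseteq\mathbf N$ with $g\le h$, and the edge is added provided $i$ is covered. Otherwise the edge is not added.*

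*Proof.* Under the parent rule every edge is essential, and $\mathbf Z$ consists of the true parents after $i$. The claims follow from Lemma C.1.

Under the cut rule, $\mathbf Z$ lies between $i$ and $j$ by minimality. An essential edge has $|\mathbf Z|<r$, because $\mathcal R$ is a subgraph of $\mathcal G$ without that edge.

Now suppose $|\mathbf Z|<r$. Consider a path of $\mathcal G$ from $i$ that avoids $\mathbf Z$ and either ends before $j$, or ends at $j$ and has length at least two. By Lemma 2.2(a), a longest such path to the same endpoint has only essential edges. All have been visited, so this path lies in $\mathcal R$.

Consequently no path of $\mathcal G$ from $i$ to $\mathbf N$ avoids $\mathbf Z$, and neither does any path from $i$ to $j$ other than the direct edge. So this edge is essential if present, and all other parents of $j$ lie in $\mathbf Z\cup\mathbf N$. Lemma C.1 completes the proof. □

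It remains to cover each essential edge by the time it is visited. The scan then returns $\mathrm{red}_r(\mathcal G)$, which determines the closure.

### C.4. Non-Adaptive Coverage

**By observation.** Lemma 4.2 with no targets gives the required configurations probability $\Omega(\eta^h)$. By (E2), $O(M\eta^{-h})$ observational runs suffice.

**By the random design.** Take $t=\min(k,h)$ and condition on the design outside $\mathbf Q=\mathbf Z\cup\{i,j\}$. By (3), this background has at most $k-t$ targets with probability at least $1/2$. Apply Lemma 4.2 to the system under that background.

There are $O(1)$ possible matched pairs and cell interventions, so one choice works for a set of such backgrounds of probability $\Omega(1)$. Independently, the design on $\mathbf Q$ equals either chosen intervention with probability $\Omega(\rho^t)$. Both configurations therefore occur for $j$ with probability $\Omega(\rho^t\eta^{h-t})$, and $O(M\rho^{-t}\eta^{-(h-t)})$ runs suffice.

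Taking the cheaper option proves the upper bound in (2).

### C.5. Adaptive Coverage

**Lemma C.3.** *From the first batch one can compute sets $\mathbf C_j\supseteq\mathbf{PA}(j)$ of size at most $K=(q^d+2)^d$.*

*Proof.* Fix $j$. Given $\mathbf Z$, consider a vertex $i$ preceding $\mathbf Z\cup\{j\}$, and let $\mathbf N$ be the vertices before $i$. Call $i$ *cleared* if it is covered and not confirmed.

Grow a tree of sets from the root $\emptyset$. The children of a set $\mathbf Z$ of size less than $d$ are the sets $\mathbf Z\cup\{i\}$, where $i$ ranges over the last $q^d+1$ uncleared vertices, or all of them if there are fewer. Let $\mathbf C_j$ be the union of the sets in the tree. Then $|\mathbf C_j|\le K$.

Suppose that $\mathbf Z$ consists of the last $|\mathbf Z|$ parents of $j$, and let $i^*$ be the last remaining parent. By Lemma C.1, $i^*$ is not cleared. A candidate after $i^*$ is not a parent, and the same lemma shows that it is not confirmed. Such a candidate is uncleared only if it is not covered. By Lemma 4.3 and (E2), there are at most $q^d$ of these. So $\mathbf Z\cup\{i^*\}$ is a child of $\mathbf Z$. By induction, the tree contains $\mathbf{PA}(j)$. □

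**Case $k<K$.** Pause the scan whenever $i\in\mathbf C_j$ and $|\mathbf Z|<r$. Perform every cell intervention on at most $k$ vertices of $\mathbf Z\cup\{i\}$, repeating each $O(M\eta^{-(h-t)})$ times. Lemma 4.2 and (E2) give coverage. There are at most $Kn$ pauses, with $O(1)$ interventions each. Since $k=O(1)$, the cost is $O(M(n/k)\eta^{-(h-t)})$.

**Case $k\ge K$.** Here $t=h$, and we recover all of $\mathcal G$ by scanning with $r=d$. For each run, choose $\lfloor k/K\rfloor$ vertices $j$ uniformly without replacement. Target each vertex in the union of their shortlists independently with probability $1/2$, using a value from $\nu$. This uses at most $k$ targets.

For each $j$, with probability $\Omega(k/n)$ all its parents are targets and $j$ is not. Given this event, the values on $\mathbf Z\cup\{i\}\subseteq\mathbf{PA}(j)$ are independent and uniform. They are also independent of $X_{\mathbf W}$ whenever $\mathbf W$ precedes $i$. A most likely configuration of $\mathbf W$ therefore extends to a matched pair whose members each occur for $j$ with probability $\Omega(k/n)$. So $O(Mn/k)$ runs suffice.

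Using observation instead when it is cheaper proves the upper bound in (1). □

## D. Lower Bounds

We use the standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1), which follows from the chain rule and data processing. Suppose that a learner has error at most $\delta\le1/4$ on systems $P,P'$ with different correct answers, and finite expected cost under $P$. Write $P_I$ for the law of a run with intervention $I$. Then

$$\mathbb E_P\sum_{\text{runs }I}\mathrm{KL}(P_I\,\|\,P'_I)\ \ge\ \log\frac1{2.4\,\delta}\ \ge\ \frac13\log\frac1\delta .\tag{5}$$

Unused vertices in Sections D.1 and D.2 are isolated and uniform.

### D.1. Orientation

Form $\lfloor n/2\rfloor$ disjoint edges. Give each pair the density $1+48\lambda(x-\frac12)(y-\frac12)$ with respect to $\nu\otimes\nu$. This density is at least $1/2$. Either conditional mean has slope $48\lambda\,\mathrm{Var}(\nu)\in[4\lambda,12\lambda]$. So both orientations belong to $\mathcal M$.

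Reversing one edge changes only runs that target that pair, with divergence $O(\lambda^2)$. A run targets at most $k$ pairs. Summing (5) over all single reversals gives cost $\Omega((n/k)\lambda^{-2}\log(1/\delta))$.

### D.2. Adjacency

A *gadget* has variables $A,B_1,\dots,B_{r-1},Y$. Each is independently redrawn from $\nu$ with probability $\eta$. Otherwise,

$$A=0,\qquad B_l=A,\qquad Y\sim\mathrm{Bernoulli}(\theta),\qquad\theta=\tfrac13+16\lambda\sum_lB_l .$$

Its *alternative* adds the edge $A\to Y$ and replaces $\theta$ by

$$\theta'=\theta+8\lambda\big(A-\mathrm{med}(0,B_1,\dots,B_{r-1})\big),$$

where med is the lower median.

Both probabilities lie in $[\frac14,\frac12]$ and increase with slope at least $8\lambda$ in each of their arguments. Since $\eta\le\frac12$, both systems are IA faithful. All means are 1-Lipschitz. The added edge is $r$-essential, so the closures differ by Lemma 2.2(b).

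Call a variable *disturbed* if it is targeted or redrawn. The entry $0$ in the median differs from $A$ only if $A$ is disturbed. The entry $B_l$ differs from $A$ only if $B_l$ is disturbed. If fewer than $h$ of these $r$ variables are disturbed, a strict majority of entries equal $A$, and $\theta'=\theta$. Thus a run with $s$ targets among them has divergence

$$O\big(\lambda^2\eta^{\max(h-s,0)}\big).\tag{6}$$

If $\eta=0$ and $k<h$, the two systems agree in every run, and no correct learner exists.

**Adaptive learners.** Take $\lfloor n/(r+1)\rfloor$ disjoint gadgets, and consider the alternatives that change one gadget. Each run touches at most $k$ gadgets. By (6), its divergences sum to $O(\lambda^2(n\eta^h+k\eta^{h-t}))$. Summing (5) gives cost

$$\Omega\Big(\frac{\lambda^{-2}\log(1/\delta)}{\eta^h+(k/n)\,\eta^{h-t}}\Big).$$

**Non-adaptive learners.** Place one gadget on uniformly random distinct vertices. The runs do not depend on this placement. Any $s$ specified gadget vertices are all targeted with probability at most $(k/n)^s$, and with probability zero if $s>k$. By (6), the average divergence per run is

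$$O\Big(\lambda^2\max_{0\le s\le t}(k/n)^s\eta^{h-s}\Big).$$

The maximum is attained at $s=0$ or $s=t$. Averaging (5) over placements gives the minimum in (2).

Together with Section D.1, these bounds complete the proof of Theorem 3.3. □

### D.3. Arbitrary Graphs

*Proof of Theorem 3.4.* Write $e=(i\to j)$ and $\ell=k+m$. By Menger's theorem, $\mathcal H-e$ contains $2\ell$ paths from $i$ to $j$ with disjoint, nonempty sets of inner vertices. Let $u_1,\dots,u_{2\ell}$ be their last inner vertices.

Put $s=1/(q-1)\le1/16$ and $a=16\lambda/s$. Let $\psi(x)$ be the largest even multiple of $s$ that is at most $x$ and less than 1. Then $\psi$ is nondecreasing, and $|x-x'|\ge\frac14$ implies $|\psi(x)-\psi(x')|\ge\frac18$. Also $\psi(b)=\psi(b+s)=b$ for every $b$ in its range.

On $\mathcal H-e$, redraw each variable from $\nu$ with probability $\eta$. Otherwise set

$$X_v=b_v+s\cdot\mathrm{Bernoulli}(\theta_v),\qquad\theta_v=\tfrac13+8a\sum_{p\in\mathbf{PA}_{\mathcal H-e}(v)}X_p .$$

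Here $b_v=\psi(X_p)$ if $v$ is an inner vertex of a chosen path with predecessor $p$ on that path, and $b_v=0$ otherwise. On $\mathcal H$, use the same system but add to $\theta_j$ the term

$$a\big(\psi(X_i)-\mathrm{med}(0,\psi(X_{u_1}),\dots,\psi(X_{u_{2\ell}}))\big).\tag{7}$$

The bound on $\lambda$ keeps all Bernoulli parameters in $[\frac14,\frac34]$.

Raising a parent in $\mathcal H-e$ by at least $1/4$ raises $\theta_v$ by at least $2a$. It does not lower $b_v$, and it lowers (7) by at most $a$. Raising $X_i$ by at least $1/4$ raises (7) by at least $a/8$. Every mean shift is therefore at least $(1-\eta)sa/8\ge\lambda$, so both systems lie in $\mathcal M$.

If $i$ is undisturbed, then $\psi(X_i)=0$. If path $l$ has no disturbed inner vertex, then $\psi(X_{u_l})=\psi(X_i)$. With at most $\ell$ disturbances, at most $\ell$ of the $2\ell+1$ entries of the median differ from $\psi(X_i)$, so (7) vanishes.

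A nonzero value of (7) therefore requires at least $m+1$ redraws. This has probability at most $2^n\eta^{m+1}$. Each run has divergence $O(2^n\eta^{m+1}a^2)$, and (5) gives the claim. □

*Proof of Corollary 3.5.* Sufficiency follows from Theorem 3.3 with $r=\min(2(k+m),d)$, for which $h-t\le m$.

For necessity, Theorem 3.4 shows that a function learnable at cost $O(\eta^{-m})$ is unchanged when an edge that is not $2(k+m)$-essential is deleted. By Appendix A, such a deletion preserves the set of essential edges. The function therefore takes the same value on $\mathcal G$ and $\mathrm{red}_{2(k+m)}(\mathcal G)$, and the latter is determined by the closure. The argument for $\eta=0$ is the same, with $m=0$. □
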